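\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsech}{arsech}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\def\R{\mathbb{R}} \def\Tc{\mathbb{T}} \def\im{\mathrm{i}}
\def\bv{\bm{b}} \def\e{\bm{e}} \def\g{\bm{g}} \def\p{\bm{p}}
\def\rv{\bm{r}} \def\uv{\bm{u}} \def\vv{\bm{v}} \def\w{\bm{w}}
\def\x{\bm{x}} \def\y{\bm{y}} \def\ph{\bm{\phi}}
\def\A{\bm{A}} \def\G{\bm{G}} \def\Hm{\bm{H}} \def\I{\bm{I}}
\def\Pm{\bm{P}} \def\U{\bm{U}} \def\X{\bm{X}} \def\Z{\bm{Z}}
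\def\Gam{\bm{\Gamma}} \def\Pj{\bm{\Pi}} \def\Ps{\bm{\Psi}}
\def\lmin{\underline{\lambda}} \def\lmax{\bar{\lambda}}

\begin{document}
\title{The Exact Price of an Inexact Internal Model\\ in Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online algorithm with an exact internal model tracks the minimizer of a quadratic cost with zero error. We determine the best performance that can be guaranteed when the model is inexact. The Hessian is unknown, with condition number at most $\kappa$, and the frequencies of the linear term are only known to lie in a set $\Omega$. We prove a conservation law: with one gradient per step, a relative error $w(\theta)\le1$ at each frequency $\theta\in\Omega$ can be guaranteed only if
$$
\frac1{2\pi}\int_\Omega \arsech w(\theta)\,d\theta\le\arsech\frac{\kappa-1}{\kappa+1}.
$$
The law binds every deterministic algorithm with a dimension-free guarantee, including nonlinear and adaptive ones. Conversely, if the inequality is strict and $\Omega$ is not the whole circle, a finite-order linear time-invariant algorithm achieves the profile in real time. In particular, if $\Omega$ covers a fraction $1/N$ of the circle, the optimal relative error is exactly that of $N$ Chebyshev iterations, whether or not $N$ is an integer. An uncertainty $\delta$ on each of $m$ frequencies thus costs at most $2\exp(-2\pi/(m\delta\sqrt\kappa))$, where the previous bound was linear in $\delta$. Randomization improves the optimal error by a factor of at most $\sqrt2$.
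\end{abstract}

\section{Introduction}
Many tasks in control, signal processing and learning require solving an optimization problem whose data change while the solver runs \cite{dallanese,simonetto}. The solver can afford only a few gradient evaluations per sampling time, and with these it has to follow the trajectory
\begin{equation}\label{eq:problem}
\x_k^*=\argmin_{\x\in\R^n}f_k(\x).
\end{equation}
Unstructured methods, such as the online gradient, generally trail behind $\x_k^*$. Structured methods reduce this lag by using information on how $f_k$ evolves. Bastianello, Carli and Zampieri \cite{bcz} showed that the lag can be removed altogether for quadratic costs whose linear term obeys a known recurrence. Their algorithm is a controller that contains the recurrence as an internal model and is robust to the unknown Hessian.

Models are seldom exact. For this reason \cite{bcz} also studies a wrong model, and gives an error bound proportional to the mismatch. This leaves two questions open. \emph{How much accuracy must be lost because of model uncertainty? And would an algorithm of a different kind lose less than a linear controller?} This paper answers both, with exact constants.

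We first recall what is known. The necessity of an internal model, and the effect of its fidelity on accuracy, are studied in \cite{imp}. For exact models, lower bounds on the convergence rate of linear time-invariant (LTI) algorithms appear in \cite{wu,vb25}, and a synthesis for non-quadratic costs in \cite{vb26}. Noisy models are treated in \cite{casti}, and online identification of the model in \cite{simbo}. These works do not give a limit of performance valid for all algorithms. Such limits are available in other settings. For bounded drift, \cite{madden} finds the optimal error of methods that stay in the span of the gradients, up to a constant factor. For a single static quadratic, Nemirovsky \cite{nem92} proved that the Chebyshev method is exactly optimal. The latter is the closest antecedent of our lower bound.

On the control side, the conformal map that solves the gain margin problem \cite{kt} was applied to optimization in \cite{ups,wu}, and we use it too. The joint design of gain margin and sensitivity is considered in \cite{yan}, and internal models for uncertain periods in \cite{steinbuch}. Our conservation law resembles Bode's sensitivity integral \cite{bode}, with an important difference. Bode's integral allows any attenuation on a band in exchange for amplification outside it. When the Hessian is unknown, no amount of amplification buys attenuation beyond a fixed budget.

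Two examples illustrate the uncertainty we have in mind.

\begin{example}[Uncertain oscillations]\label{ex:osc}
The data of an estimation problem oscillate at $m$ nominal frequencies, counted with their negatives. The true frequencies are slightly different, and the amplitudes are slowly modulated. What is known is that the spectrum lies in $m$ disjoint arcs of half-width $\delta$.
\end{example}

\begin{example}[Model with a residual]\label{ex:res}
The data obey a nominal recurrence $B_\mathrm{D}(z)$ except for noise or occasional jumps. No frequency is excluded, and we ask for a tracking error that is at most a multiple of the residual $B_\mathrm{D}(z)\x^*$.
\end{example}

Our contributions are the following.
\begin{enumerate}
\item We characterize by a single integral the frequency-dependent tracking specifications that can be met with $q$ gradients per step. The necessary condition holds for all deterministic algorithms, with no restriction on memory, linearity or the location of the queries.
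\item We construct a matching LTI algorithm by spectral factorization. It works in real time whenever some frequency is excluded, and with a finite delay otherwise.
\item We deduce the exact optimal error under an inexact internal model, which is exponentially small in the inverse of the uncertainty. We also bound what is lost by keeping the architecture of \cite{bcz}, and what can be gained by randomizing.
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:design} formulates the problem and constructs the algorithm. Section~\ref{sec:analysis} proves the conservation law and its consequences. Section~\ref{sec:numbers} evaluates the resulting formulas, and section~\ref{sec:conclusions} concludes. The appendix constructs the hard problems.

\paragraph*{Notation}
Bold letters are vectors and matrices, and $^\top$ is the transpose without conjugation. We write $\Tc=\R/2\pi\mathbb{Z}$, and $|\Omega|$ for the length of $\Omega\subseteq\Tc$ divided by $2\pi$. Transfer functions are regarded as functions on $\Tc$ through $z=e^{\im\theta}$, and act on signals with $z^{-1}$ as the unit delay. An \emph{FIR filter} is a real polynomial in $z^{-1}$. Scalar functions act on symmetric matrices through their eigenvalues. Finally, $\sech=1/\cosh$ and $\arsech w=\log\big((1+\sqrt{1-w^2})/w\big)$.

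\section{Control-based Design for Uncertain Models}\label{sec:design}
We consider \eqref{eq:problem} with the costs of \cite{bcz},
\begin{equation}\label{eq:quadratic}
f_k(\x)=\tfrac12\x^\top\A\x+\bv_k^\top\x,\qquad \nabla f_k(\x)=\A(\x-\x_k^*).
\end{equation}

\begin{assumption}[Unknown Hessian]\label{as:A}
The matrix $\A$ is symmetric and $\lmin\I\preceq\A\preceq\lmax\I$. Only the bounds $0<\lmin<\lmax$ are known.
\end{assumption}

\begin{assumption}[Uncertain model]\label{as:b}
A set $\Omega=-\Omega\subseteq\Tc$ is known, consisting of finitely many closed arcs, possibly reduced to points. The signal $\bv_k$ is a finite sum of sinusoids with frequencies in $\Omega$. Their number, frequencies, phases and vector amplitudes are unknown.
\end{assumption}

The trajectory $\x_k^*=-\A^{-1}\bv_k$ is a sum of the same kind, which defines it for all $k\in\mathbb{Z}$. A finite $\Omega$ is an exact model, while $\Omega=\Tc$ allows arbitrary data over any finite horizon. We set $\kappa=\lmax/\lmin$ and
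$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=\log\frac1\rho=\arsech\frac{\kappa-1}{\kappa+1}\ \ge\frac2{\sqrt\kappa}.
$$

An \emph{algorithm} is any deterministic rule, given for each dimension $n$, that operates as follows. At time $k\ge0$ it announces an estimate $\x_k$, and then evaluates $\nabla f_k$ at $q$ points chosen one after the other. Each choice may depend in any way on the gradients received so far. We call this \emph{real-time} operation. An algorithm with \emph{delay} $D$ announces $\x_k$ at time $k+D$ instead.

\begin{definition}[Tracking specification]\label{def:spec}
Let $W$ be a nonzero FIR filter. An algorithm \emph{meets} $(\Omega,W)$ if there is a sequence $K_T=o(T)$ such that
\begin{equation}\label{eq:spec}
\sum_{k=0}^{T-1}\norm{\x_k-\x_k^*}^2\le\sum_{k=0}^{T-1}\norm{(W\x^*)_k}^2+K_T\sup_k\norm{\x_k^*}^2
\end{equation}
for all $T$, all $n$, and all problems satisfying Assumptions~\ref{as:A} and~\ref{as:b}.
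\end{definition}

Thus $|W(e^{\im\theta})|$ is the relative error tolerated at frequency $\theta$, and the last term allows for a transient. Every continuous, even, nonnegative profile is a uniform limit of such moduli. A constant $W=\gamma$ asks for a relative root-mean-square error $\gamma$. Example~\ref{ex:res} corresponds to $W=\gamma z^{-m}B_\mathrm{D}(z)$, with $m=\deg B_\mathrm{D}$.

\begin{remark}[Dimension-free guarantees]
As usual in oracle complexity \cite{ny}, the guarantee must not depend on $n$. This excludes methods whose transient is spent learning $\A$ column by column. For a horizon $T$, the hard problems for deterministic algorithms have dimension $O(T)$.
\end{remark}

\subsection{Control scheme}
Let $q=1$ for now. Like accelerated gradient methods, the scheme distinguishes the query $\y_k$ from the estimate $\x_k$:
\begin{equation}\label{eq:scheme}
\e_k=\nabla f_k(\y_k),\qquad \y=C(z)\e,\qquad \x=\y-F(z)\e .
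\end{equation}
The filter $F$ lies outside the loop, and $F=0$ gives the architecture of \cite{bcz}. Put
$$
c=\tfrac12\big(1/\lmin+1/\lmax\big),\qquad h=\tfrac12\big(1/\lmin-1/\lmax\big),
$$
so that each $\lambda\in[\lmin,\lmax]$ satisfies $1/\lambda=c-h\tau$ for some $\tau\in[-1,1]$. Using the conformal map of the gain margin problem \cite{kt,ups}, we take
\begin{equation}\label{eq:C}
C(z)=c-h\,\frac{1+M(z)^2}{2M(z)} .
\end{equation}
The FIR filter $M$ is the denominator of the controller, and so it plays the role of the internal model.

Along an eigenvector of $\A$ with eigenvalue $\lambda$, \eqref{eq:scheme} reads $(1/\lambda-C)e=-x^*$ and $x-x^*=(1/\lambda-F)e$. The transfer function from $x^*$ to $x-x^*$ is therefore
\begin{equation}\label{eq:S}
S_\lambda=MR_\lambda,\qquad R_\lambda=\frac{2(F-1/\lambda)}{h\,(1-2\tau M+M^2)} .
\end{equation}
We will choose $F$ to approximate the frequency response
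\begin{equation}\label{eq:F}
F_\circ=c-ha,\qquad a=\frac{2\re M}{1+|M|^2},
\end{equation}
which is a frequency-dependent step size in $[1/\lmax,1/\lmin]$.

\begin{lemma}[Closed loop]\label{lem:loop}
Let $M(\infty)=\rho$ and $|M|<1$ on $\Tc$. Then $C$ is strictly proper and the loop is asymptotically stable for all $\lambda\in[\lmin,\lmax]$. Moreover, on $\Tc$,
\begin{align}
|R_\lambda|&\le\frac2{1+|M|^2}&&\text{if }F=F_\circ,\label{eq:R1}\\
|R_\lambda|&\le\frac{2\kappa}{\kappa-1}\,\frac2{(1-|M|)^2}&&\text{if }F=0.\label{eq:R2}
\end{align}
\end{lemma}
\begin{proof}
Since $c/h=(\rho+1/\rho)/2$, we have $C(\infty)=0$. With $\tau=\cos\alpha$, the characteristic polynomial is proportional to
$$
1-2\tau M+M^2=(1-e^{\im\alpha}M)(1-e^{-\im\alpha}M).
$$
By the maximum principle $|M|<1$ for $|z|\ge1$, and there this product has modulus at least $(1-|M|)^2>0$. This gives stability, and also \eqref{eq:R2}, because $\lmin h=(\kappa-1)/(2\kappa)$. Next, $F_\circ-1/\lambda=h(\tau-a)$. The bound \eqref{eq:R1} follows from the identity
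\begin{multline*}
|1-2\tau M+M^2|^2=(1+|M|^2)^2(\tau-a)^2\\+(1-\tau^2)(1-|M|^2)^2,
\end{multline*}
both sides of which expand to $4(\re M)^2-4\tau(1+|M|^2)\re M+4\tau^2|M|^2+(1-|M|^2)^2$.
\end{proof}

\subsection{Designing the internal model}
By Lemma~\ref{lem:loop}, $M$ should be small where accuracy is required. The condition $M(\infty)=\rho$ restricts only the mean of $\log|M|$.

\begin{lemma}[Shaping the model]\label{lem:shape}
Let $W$ be a nonzero FIR filter. Let $u:\Tc\to(0,\infty]$ be even and lower semicontinuous, with
$\frac1{2\pi}\int_\Tc\log(|W|u)\,d\theta>-\ell$.
Then there is an FIR filter $M$ with $M(\infty)=\rho$ such that $M/W$ is smooth on $\Tc$ and $|M/W|<u$.
\end{lemma}
\begin{proof}
The function $u$ is an increasing limit of positive, even, continuous functions. By monotone convergence and the Weierstrass theorem, there is an even trigonometric polynomial $Q$ with $0<Q<u^2$ and
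$\frac1{2\pi}\int_\Tc\log(|W|^2Q)\,d\theta>-2\ell$.
We scale $Q$ down until equality holds. The Fej\'er--Riesz theorem gives an FIR filter $M$ with $|M|^2=|W|^2Q$ on $\Tc$, with $M(\infty)>0$ and no zeros in $|z|>1$. Jensen's formula yields $M(\infty)=e^{-\ell}=\rho$. The rational function $M/W$ has modulus $\sqrt Q$ on $\Tc$, so it has no poles there.
\end{proof}

\subsection{Online algorithm}\label{subsec:algorithm}
Write $M=\rho+\sum_{j\ge1}m_jz^{-j}$ and $CM=\sum_{j\ge1}c_jz^{-j}$, and let $F=\sum_jF_jz^{-j}$. All these sums are finite. With signals set to zero for $k<0$, the scheme \eqref{eq:scheme} becomes
\begin{subequations}\label{eq:algorithm}
\begin{align}
\y_k&=\frac1\rho\sum_{j\ge1}\big(c_j\e_{k-j}-m_j\y_{k-j}\big),\\
\x_k&=\y_k-\sum_jF_j\e_{k-j},\qquad \e_k=\nabla f_k(\y_k).
\end{align}
\end{subequations}
It runs in real time if $F_j=0$ for $j\le0$, and with a finite delay otherwise.

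\subsubsection*{Several gradients per step}
For $q>1$ we apply $q$ Chebyshev iterations to $f_k$, starting from $\y_k$. They return a point $\y_k'$ with $\y_k'-\x_k^*=p(\A)(\y_k-\x_k^*)$, where $p$ is a polynomial with $|p|\le\sech(q\ell)$ on $[\lmin,\lmax]$. Then $\y_k-\y_k'$ is the gradient at $\y_k$ of a quadratic with minimizer $\x_k^*$ and Hessian $\I-p(\A)$. The eigenvalue bounds of this Hessian are $1\pm\sech(q\ell)$. Running \eqref{eq:algorithm} on the new quadratic therefore replaces $\ell$ with $q\ell$.

\section{Performance Analysis}\label{sec:analysis}
The difficulty of a specification is measured by
\begin{equation}\label{eq:J}
J(\Omega,W)=\frac1{2\pi}\int_\Omega\arsech\big(\min\{1,|W(e^{\im\theta})|\}\big)\,d\theta .
\end{equation}

\begin{theorem}[Conservation law]\label{th:main}
Consider the costs \eqref{eq:quadratic} under Assumptions~\ref{as:A} and~\ref{as:b}, with $q$ gradients per step.
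\begin{enumerate}
\item[(i)] If $J(\Omega,W)<q\ell$, then an algorithm of the form described in section~\ref{subsec:algorithm} meets $(\Omega,W)$, with $K_T$ bounded. It runs in real time if $\Omega\ne\Tc$, and with a finite delay if $\Omega=\Tc$.
\item[(ii)] If $J(\Omega,W)>q\ell$, then no algorithm meets $(\Omega,W)$, whatever its delay.
\end{enumerate}
\end{theorem}

The next two subsections prove the two parts.

\subsection{Performance of the proposed algorithm}
We first pass from the frequency response to \eqref{eq:spec}.

\begin{lemma}[From frequency to time]\label{lem:time}
Consider a finite-order LTI algorithm with scalar coefficients and zero initial state. Suppose that for all $\lambda\in[\lmin,\lmax]$ its closed loop is asymptotically stable, with error transfer function $S_\lambda$. If $S_\lambda/W$ is smooth on $[\lmin,\lmax]\times\Tc$ and has modulus less than one on $[\lmin,\lmax]\times\Omega$, then \eqref{eq:spec} holds with $K_T$ bounded.
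\end{lemma}
\begin{proof}
By compactness there is a smooth even $\chi:\Tc\to[0,1]$, equal to one on $\Omega$, such that $H_\lambda=\chi S_\lambda/W$ satisfies $|H_\lambda|\le1$ everywhere. Its Fourier coefficients $h_j(\lambda)$ satisfy $\sum_j(1+|j|)\sup_\lambda|h_j(\lambda)|<\infty$. Let $\vv=W\x^*$ and $\beta=\sup_k\norm{\x_k^*}$. The implied constants below depend only on the algorithm and the specification.

The impulse response of $S_\lambda$ decays exponentially, uniformly in $\lambda$. Hence the error differs from the steady-state response by a signal whose norms sum to $O(\beta)$. The steady-state response equals $\sum_jh_j(\A)\vv_{k-j}$, because $S_\lambda=H_\lambda W$ on $\Omega$.

Let $\uv_k$ be the part of this sum with $0\le k-j<T$. Each index $j$ is omitted for at most $|j|$ values of $k\in[0,T)$. Thus $\x_k-\x_k^*=\uv_k+\rv_k$ with $\sum_{k=0}^{T-1}\norm{\rv_k}=O(\beta)$. Moreover $\norm{\uv_k}=O(\beta)$, and Parseval's identity gives $\sum_k\norm{\uv_k}^2\le\sum_{k=0}^{T-1}\norm{\vv_k}^2$. Expanding $\norm{\uv_k+\rv_k}^2$ yields \eqref{eq:spec}.
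\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
By section~\ref{subsec:algorithm} we may take $q=1$. Define
$$
u=\begin{cases}\big(1+\sqrt{1-|W|^2}\big)^{-1}&\text{on }\Omega\cap\{|W|\le1\},\\ 1/|W|&\text{elsewhere.}\end{cases}
$$
The first expression is used on a closed set and does not exceed the second, so $u$ is lower semicontinuous. The mean of $\log(|W|u)$ is $-J(\Omega,W)>-\ell$. Let $M$ be given by Lemma~\ref{lem:shape}. Then $|M|<1$ on $\Tc$, and Lemma~\ref{lem:loop} applies. We claim that
\begin{equation}\label{eq:strict}
\frac{2|M/W|}{1+|M|^2}<1\quad\text{on }\Omega.
\end{equation}
Where $0<|W|\le1$, this follows from $|M|<e^{-\arsech|W|}$. Where $W=0$ we have $|M/W|<1/2$. Where $|W|>1$ it follows from $2|M|\le1+|M|^2$.

By \eqref{eq:R1} and \eqref{eq:strict}, the choice $F=F_\circ$ gives $|S_\lambda/W|<1$ on the compact set $[\lmin,\lmax]\times\Omega$. The same is then true of every $F$ that is close enough to $F_\circ$ on $\Omega$.

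Now $F_\circ$ is continuous, real and even, so it is a uniform limit of real polynomials in $z$ and $z^{-1}$. This gives an algorithm with finite delay. If $\Omega\ne\Tc$, the set $\{e^{-\im\theta}:\theta\in\Omega\}$ has connected complement in the plane. By Runge's theorem, $zF$ can then be approximated uniformly on $\Omega$ by polynomials in $z^{-1}$. Since $\Omega=-\Omega$, replacing their coefficients by the real parts does not increase the error. Thus $F$ can be taken strictly causal. Lemma~\ref{lem:time} completes the proof.
\end{proof}

\subsection{Lower bound for all algorithms}\label{subsec:lower}
Consider trajectories $\x_k^*=\Z\ph_k$, where the $\ph_k\in\R^d$ are known and $\Z\in\R^{n\times d}$ is not. An algorithm can mix the $d$ modes in each query, and can adapt the mixture to what it has seen. The next lemma shows that its progress is nevertheless described by one symmetric matrix $\Gam$, to whose trace each gradient contributes at most $\ell$. The proof is in Appendix~\ref{app:key}.

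\begin{lemma}[Gradient budget]\label{lem:key}
Let $\eta>0$, $\ph_0,\dots,\ph_{N-1}\in\R^d$ and $n\ge2N+T+d$. Consider a deterministic rule that, for $t=0,\dots,N-1$, chooses $\y_t\in\R^n$ and receives $\A(\y_t-\Z\ph_t)$, and that finally returns $\x_0,\dots,\x_{T-1}$. Then there exist $\A$ satisfying Assumption~\ref{as:A}, $\Z\in\R^{n\times d}$, and a symmetric $\Gam\in\R^{d\times d}$ such that
\begin{equation}\label{eq:key1}
\Gam\succeq\eta\I,\qquad\tr\Gam\le N\ell+d\eta,\qquad\Z^\top\Z=\coth\Gam,
\end{equation}
and, for all $k<T$ and all $\ph\in\R^d$,
\begin{equation}\label{eq:key2}
\norm{\x_k-\Z\ph}^2\ge\ph^\top(\coth\Gam-\tanh\Gam)\ph .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Suppose that an algorithm with delay $D$ meets $(\Omega,W)$. We show that $J(\Omega,W)\le q\ell$, and may assume $J(\Omega,W)>0$. Fix $\eta>0$ and a small $\xi>0$. The set
$$
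\Omega_\xi=\{\theta\in\Omega:\ \xi\le|W(e^{\im\theta})|\le1\}
$$
is a finite union of arcs and has positive measure.

Let $T$ be large. For each multiple $\theta$ of $2\pi/T$ in $\Omega_\xi\cap(0,\pi)$, take the two sequences $\sqrt{2/T}\cos(\theta k)$ and $\sqrt{2/T}\sin(\theta k)$. Call these sequences $\psi_1,\dots,\psi_d$ and their frequencies $\theta_1,\dots,\theta_d$. They are orthonormal on $\{0,\dots,T-1\}$, and $d\le T$. Put
$$
a_i=\arsech|W(e^{\im\theta_i})|,\qquad\ph_k=\big(\psi_i(k)\cosh a_i\big)_{i=1}^d .
$$
Then $\norm{\ph_k}\le1/\xi$. The filter $W$ acts on each cosine--sine pair as $\sech a_i$ times a rotation, so
$$
\sum_{k=0}^{T-1}\ph_k\ph_k^\top=\diag\{\cosh^2a_i\},\quad\sum_{k=0}^{T-1}(W\ph)_k(W\ph)_k^\top=\I .
$$

The estimates $\x_0,\dots,\x_{T-1}$ are determined by the first $N=q(T+D)$ gradients. Apply Lemma~\ref{lem:key}, with each $\ph_k$ repeated $q$ times. The resulting problem, with $\x_k^*=\Z\ph_k$, satisfies Assumptions~\ref{as:A} and~\ref{as:b}. By \eqref{eq:key1},
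$$
\sum_{k=0}^{T-1}\norm{(W\x^*)_k}^2=\tr\coth\Gam,\qquad\norm{\x_k^*}^2\le\frac{\coth\eta}{\xi^2}.
$$
Substituting these relations and \eqref{eq:key2} into \eqref{eq:spec} gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^d\big[\sinh^2\!a_i\coth\Gam-\cosh^2\!a_i\tanh\Gam\big]_{ii}\le\frac{K_T\coth\eta}{\xi^2}.
\end{equation}

For $a\ge0$ and $t>0$ we have
\begin{equation}\label{eq:tangent}
\sinh^2\!a\,\coth t-\cosh^2\!a\,\tanh t\ge2(a-t).
\end{equation}
Indeed, for $a>0$ the left side is convex in $t$, and it vanishes with slope $-2$ at $t=a$. The case $a=0$ follows by continuity. Applied to the eigenvalues of $\Gam$, \eqref{eq:tangent} shows that the $i$-th term of \eqref{eq:sum} is at least $2(a_i-\Gamma_{ii})$. Hence
$$
\frac1T\sum_{i=1}^da_i\le\frac{q(T+D)\ell}{T}+\eta+\frac{K_T\coth\eta}{2T\xi^2}.
$$
The left side is a Riemann sum. Letting $T\to\infty$ we get $\frac1{2\pi}\int_{\Omega_\xi}\arsech|W|\,d\theta\le q\ell+\eta$. It remains to let $\eta\to0$ and $\xi\to0$.
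\end{proof}

\subsection{Inexact internal model}
We now specialize to constant specifications.

\begin{corollary}[Optimal tracking error]\label{cor:gain}
Let $0<|\Omega|<1$. The infimum of the $\gamma$ for which some real-time algorithm meets $(\Omega,\gamma)$ is
\begin{equation}\label{eq:gamma}
\gamma^*=\sech\frac{q\ell}{|\Omega|}=\frac{2\rho^{q/|\Omega|}}{1+\rho^{2q/|\Omega|}} .
\end{equation}
The infimum over finite-order LTI algorithms is the same.
\end{corollary}
\begin{proof}
For $\gamma\le1$ we have $J(\Omega,\gamma)=|\Omega|\arsech\gamma$, and Theorem~\ref{th:main} applies.
\end{proof}

A signal with spectrum in $\Omega$ has $|\Omega|$ degrees of freedom per sampling time \cite{landau}. Each of them can thus receive $N=q/|\Omega|$ gradients, and $\sech(N\ell)$ is the error of $N$ Chebyshev iterations. Corollary~\ref{cor:gain} shows that this count is exact, also for fractional $N$. The location of the frequencies is irrelevant: fast oscillations are no harder to track than slow ones. In Example~\ref{ex:osc}, with $q=1$, we have $|\Omega|=m\delta/\pi$ and
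$$
\gamma^*=\sech\frac{\pi\ell}{m\delta}\le2\exp\Big(-\frac{2\pi}{m\delta\sqrt\kappa}\Big).
$$

\begin{remark}[Models of bounded order]
The sensitivity analysis of \cite{bcz} takes the true model to have the same order as the nominal one. For stable LTI algorithms, such a restriction does not lower \eqref{eq:gamma}. By Lemma~\ref{lem:time} and Corollary~\ref{cor:gain}, each of them has $|S_\lambda(e^{\im\theta})|\ge\gamma^*$ for some $\lambda$ and some $\theta\in\Omega$, so a scalar problem with one sinusoid is already a worst case. An adaptive method could instead identify a model of bounded order \cite{simbo}. Corollary~\ref{cor:gain} shows that this advantage disappears when the order is not bounded in advance.
\end{remark}

\subsubsection*{Querying at the estimate}
The predictor $F$ may have a large gain outside $\Omega$. Moreover, in some applications the gradient is available only at $\x_k$. Both concerns are addressed by taking $F=0$.

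\begin{corollary}[Single loop]\label{cor:single}
Let $q=1$, $0<|\Omega|<1$ and $0<\varepsilon<\ell$. There is a stabilizing controller \eqref{eq:C} such that, with $F=0$ and for all $\lambda\in[\lmin,\lmax]$,
$$
|S_\lambda|\le\frac{2\kappa}{\kappa-1}\times
\begin{cases}\big(\cosh\frac{\ell-\varepsilon}{|\Omega|}-1\big)^{-1}&\text{on }\Omega,\\[2pt](\cosh\varepsilon-1)^{-1}&\text{on }\Tc.\end{cases}
$$
\end{corollary}
\begin{proof}
Let $t=\max\{\varepsilon,(\ell-\varepsilon)/|\Omega|\}$ on $\Omega$ and $t=\varepsilon$ elsewhere. The mean of $t$ is $\max\{\varepsilon,\ell-\varepsilon|\Omega|\}<\ell$. Lemma~\ref{lem:shape}, with $W=1$ and $u=e^{-t}$, gives $|M|<e^{-t}$. Then $2|M|/(1-|M|)^2\le1/(\cosh t-1)$, and \eqref{eq:R2} applies.
\end{proof}

Letting $\varepsilon\to0$ shows that the architecture of \cite{bcz} is optimal among all algorithms up to the factor $2\kappa/\big((\kappa-1)(1-\gamma^*)\big)$. The choice $\varepsilon=\ell/2$ keeps the error on $\Omega$ exponentially small in $1/|\Omega|$, while no frequency is amplified by more than $4\kappa^2/(\kappa-1)$.

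\subsubsection*{Randomized algorithms}
The hard problem in Lemma~\ref{lem:key} depends on the choices of the algorithm. A problem drawn in advance is almost as hard, as we prove in Appendix~\ref{app:random}.

\begin{proposition}[Randomization]\label{pr:random}
Let $0<|\Omega|<1$. If a randomized algorithm meets $(\Omega,\gamma)$, with the left side of \eqref{eq:spec} replaced by its expectation, then $\gamma\ge\gamma^*/\sqrt2$.
\end{proposition}

\section{Numerical Values}\label{sec:numbers}
Table~\ref{tab:values} evaluates \eqref{eq:gamma} for $q=1$. The entries come from the formula and not from simulations. They reflect the fact that, for large $\kappa$, the error depends essentially on the product $|\Omega|\sqrt\kappa$. A model is informative when it confines the spectrum to a fraction of the circle below about $1/\sqrt\kappa$.

\begin{table}[!ht]
\centering
\caption{Optimal relative tracking error $\gamma^*$.}\label{tab:values}
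\begin{tabular}{cccc}
$|\Omega|$&$\kappa=10$&$\kappa=100$&$\kappa=1000$\\\hline
$0.10$&$2.9\times10^{-3}$&$2.6\times10^{-1}$&$8.3\times10^{-1}$\\
$0.05$&$4.1\times10^{-6}$&$3.6\times10^{-2}$&$5.2\times10^{-1}$\\
$0.02$&$1.2\times10^{-14}$&$8.8\times10^{-5}$&$8.4\times10^{-2}$\\\hline
\end{tabular}
\end{table}

In Example~\ref{ex:res}, with a delay allowed, the optimal gain from the residual to the error solves $J(\Tc,\gamma z^{-m}B_\mathrm{D})=q\ell$. For $B_\mathrm{D}=z-1$, the identity $\int_0^1\arsech w\,dw=\pi/2$ gives $J\sim1/(2\gamma)$ as $\gamma\to\infty$. The optimal gain is thus asymptotic to $\sqrt\kappa/(4q)$ as $\kappa\to\infty$.

\section{Conclusions}\label{sec:conclusions}
For quadratic costs with an unknown Hessian, each gradient provides a fixed budget $\ell$. The designer may distribute it freely over frequency, and no deterministic algorithm can enlarge it. Linear controllers with a suitably shaped internal model approach this limit arbitrarily closely, although their order and transient may grow as they do so.

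The necessary condition carries over to every class of costs that contains these quadratics, but we do not claim sufficiency for such classes. We also leave open the boundary case $J=q\ell$, and the exact threshold for real-time operation when $\Omega=\Tc$, where the data cannot be predicted.

\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We use a resisting oracle in the manner of \cite{ny,nem92}, and two classical tools of function theory: Blaschke--Potapov products \cite{potapov} and a matrix form of Clark's measures \cite{clark}. The oracle answers from a fixed space of polynomials, and the queries are recorded in a Blaschke--Potapov product. At the end, this product is used to change the inner product. The change moves the solution away from the estimates and leaves all the answers intact.

By rescaling, assume $\lmin=(1-\rho)^2$ and $\lmax=(1+\rho)^2$. Let
$$
\lambda(\zeta)=(1-\rho\zeta)(1-\rho/\zeta).
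$$
This function vanishes at $\zeta=\rho$, has a simple pole at $0$, and maps the unit circle onto $[\lmin,\lmax]$. Let $\mathcal P$ be the space of polynomials in $\lambda$ with coefficients in $\R^d$. We view them as functions of $\zeta$, and they are real on the unit circle. Let $\nu$ be the probability measure on the unit circle given by the Poisson kernel at $\rho$, so that
\begin{equation}\label{eq:poisson}
\int f\,d\nu=f(\rho)\quad\text{for every polynomial $f$ in $\zeta$.}
\end{equation}
We give $\mathcal P$ the inner product $\langle\p,\p'\rangle_0=\int\p^\top\p'\,d\nu$.

\emph{Step 1: answering the queries.}
The oracle maintains a subspace $\mathcal G_t\subset\mathcal P$, a linear isometry $\U:\mathcal G_t\to\R^n$, and a subspace $\mathcal K\subset\R^n$ orthogonal to the range of $\U$. Initially $\mathcal G_0$ and $\mathcal K$ are zero. Given $\y_t$, it writes
$$
\y_t=\U\p_t+\rv_t,\qquad\p_t\in\mathcal G_t,\quad\rv_t\perp\U\mathcal G_t,
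$$
and adds $\rv_t$ to $\mathcal K$. It then sets
\begin{equation}\label{eq:krylov}
\g_t=\lambda\,(\p_t-\ph_t),\qquad\mathcal G_{t+1}=\mathcal G_t+\R\g_t,
\end{equation}
and extends $\U$ isometrically to $\mathcal G_{t+1}$, keeping its range orthogonal to $\mathcal K$. The answer is $\U\g_t+\lmin\rv_t$.

Let $\mathcal G=\mathcal G_N$. Once the $\x_k$ are returned, their components orthogonal to $\U\mathcal G$ are also added to $\mathcal K$. Throughout, $\dim\mathcal G_t\le N$ and $\dim\mathcal K\le N+T$, so the extensions exist. Every element of $\mathcal G$ vanishes at $\zeta=\rho$.

\emph{Step 2: recording the queries.}
We construct real $d\times d$ matrix polynomials $\Pm_t(\zeta)$ such that $\Pm_t\g$ is a polynomial in $\zeta$ for all $\g\in\mathcal G_t$. Take $\Pm_0=\I$. Given $\Pm_t$, the product $\Pm_t(\p_t-\ph_t)$ is a real polynomial in $\zeta$. Let $\Pj_t$ be the orthogonal projector onto the span of its value at $0$, and set
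$$
\Pm_{t+1}=(\I-\Pj_t+\zeta\Pj_t)\,\Pm_t .
$$
Then $\Pm_{t+1}(\p_t-\ph_t)$ vanishes at $0$. This cancels the pole of $\lambda$, so $\Pm_{t+1}\g_t$ is a polynomial, and the induction is complete.

Let $\Pm=\Pm_N$ and $\G=\Pm(\rho)^\top\Pm(\rho)$. Each factor of $\Pm$ is unitary on the unit circle. At $\zeta=\rho$ it is a contraction with determinant $\rho$ or $1$. Hence $0\prec\G\preceq\I$ and $\det\G\ge\rho^{2N}$, that is,
\begin{equation}\label{eq:G}
\G=e^{-2\Gam_0},\qquad\Gam_0\succeq0,\qquad\tr\Gam_0\le N\ell .
\end{equation}

\emph{Step 3: distance from $\mathcal G$.}
We claim that, for $\ph\in\R^d$ and $\g\in\mathcal G$,
\begin{equation}\label{eq:base}
\norm{\ph-\g}_0^2\ge\ph^\top(\I-\tanh\Gam_0)\ph .
\end{equation}
Let $\p=\ph-\g$, so that $\Pm\p$ is a polynomial in $\zeta$ and $\p(\rho)=\ph$. For $\uv\in\R^d$, define $\w=2\re(\Pm^\top\uv)$ on the unit circle. By \eqref{eq:poisson} and unitarity,
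\begin{align*}
\int\w^\top\p\,d\nu&=2\re\int\uv^\top\Pm\p\,d\nu=2\uv^\top\Pm(\rho)\ph,\\
\int\norm{\w}^2d\nu&=2\norm{\uv}^2+2\re\int\uv^\top\Pm\Pm^\top\uv\,d\nu\\
&=2\norm{\uv}^2+2\norm{\Pm(\rho)^\top\uv}^2 .
\end{align*}
For $\uv=\Pm(\rho)(\I+\G)^{-1}\ph$, both integrals equal $2\ph^\top\G(\I+\G)^{-1}\ph$, which is the right side of \eqref{eq:base}. The claim follows by integrating $\norm{\p}^2\ge2\w^\top\p-\norm{\w}^2$.

\emph{Step 4: changing the inner product.}
On the unit circle, $\Ps=\Pm^\top\Pm$ is symmetric and unitary. With $r=e^{-2\eta}$, let
$$
\Hm=(\I+r\Ps)(\I-r\Ps)^{-1}=\I+2\sum_{j\ge1}r^j\Ps^j .
$$
Since $\Hm$ is symmetric, its entrywise real part equals its Hermitian part. This is positive definite, because $\Hm$ is normal and its eigenvalues have positive real part. Therefore
$$
\langle\p,\p'\rangle_1=\int\p^\top(\re\Hm)\,\p'\,d\nu
$$
is an inner product on $\mathcal P$. Multiplication by $\lambda$ is symmetric for it, and $\lmin\norm{\p}_1^2\le\langle\p,\lambda\p\rangle_1\le\lmax\norm{\p}_1^2$.

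Let $\mathcal H=\R^d+\mathcal G$. For $\p,\p'\in\mathcal H$ and $j\ge1$, the function
$$
\p^\top\Ps^j\p'=(\Pm\p)^\top(\Pm\Pm^\top)^{j-1}(\Pm\p')
$$
is a polynomial in $\zeta$. By \eqref{eq:poisson}, its integral is $\p(\rho)^\top\G^j\p'(\rho)$. Put $\Gam=\Gam_0+\eta\I$, so that $2\sum_{j\ge1}r^j\G^j=\coth\Gam-\I$. On $\mathcal H$ we obtain
\begin{equation}\label{eq:change}
\langle\p,\p'\rangle_1=\langle\p,\p'\rangle_0+\p(\rho)^\top(\coth\Gam-\I)\,\p'(\rho).
\end{equation}
In particular, the two inner products agree on $\mathcal G$.

\emph{Step 5: the problem.}
Give $\mathcal H$ the inner product $\langle\cdot,\cdot\rangle_1$. By Step~4, $\U$ is still an isometry on $\mathcal G$. Since $\dim\mathcal H+\dim\mathcal K\le n$, it extends to an isometry of $\mathcal H$ with range orthogonal to $\mathcal K$. Let $\hat\A:\mathcal H\to\mathcal H$ be multiplication by $\lambda$ followed by orthogonal projection onto $\mathcal H$. With $\U^*$ the adjoint of $\U$, define
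$$
\A=\U\hat\A\U^*+\lmin(\I-\U\U^*),\qquad\Z\ph=\U\ph .
$$
Then $\A$ satisfies Assumption~\ref{as:A}. As $\g_t\in\mathcal H$, we have $\hat\A(\p_t-\ph_t)=\g_t$, and so
$$
\A(\y_t-\Z\ph_t)=\U\g_t+\lmin\rv_t .
$$
These are the answers of Step~1. On this problem the rule therefore makes the same queries and returns the same $\x_k$.

The relations \eqref{eq:key1} follow from \eqref{eq:G}, and from \eqref{eq:change} applied to constants. Finally, each $\x_k$ is the sum of some $\U\g$, $\g\in\mathcal G$, and an element of $\mathcal K$. By \eqref{eq:base} and \eqref{eq:change},
$$
\norm{\x_k-\Z\ph}^2\ge\norm{\ph-\g}_1^2\ge\ph^\top(\coth\Gam-\tanh\Gam_0)\ph .
$$
Since $\tanh\Gam_0\preceq\tanh\Gam$, this gives \eqref{eq:key2}.\hfill$\square$

\section{Proof of Proposition~\ref{pr:random}}\label{app:random}
We replace the resisting oracle with a random rotation, a standard device for randomized lower bounds; see \cite{chewi,dem} for related reductions.

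Take the sequences $\psi_i$ of section~\ref{subsec:lower} for all the multiples of $2\pi/T$ in $\Omega\cap(0,\pi)$, and let $\ph_k=(\psi_i(k))_{i=1}^d$. Then $\sum_{k=0}^{T-1}\ph_k\ph_k^\top=\I$, $\norm{\ph_k}\le1$, and $d/T\to|\Omega|$. Let $N=q(T+D)$. Identify the elements of $\mathcal P$ of degree at most $N$, under $\langle\cdot,\cdot\rangle_0$, with a Euclidean space $\R^{n_0}$. Let $\hat\A$ be multiplication by $\lambda$ followed by projection onto this space.

Fix a unit vector $\vv\in\R^s$, with $s$ large. On $\R^{n_0\times s}$, consider the problem with Hessian $\X\mapsto\hat\A\X$ and minimizers $\ph_k\vv^\top$. We present it to the algorithm through a Haar-distributed isometry $\U:\R^{n_0s}\to\R^{n_0\times s}$, and we condition on the algorithm's own randomness.

During the run, $\U$ is applied to the vectors produced by the algorithm, and $\U^{-1}$ to the gradients. Each argument is determined by the earlier evaluations. Given those evaluations, $\U$ is therefore Haar-distributed between the orthogonal complements of the subspaces revealed so far. The image of a new orthogonal unit vector can thus be generated by projecting a fresh standard Gaussian matrix onto the complement and normalizing. So the run can be realized with $N+T$ independent Gaussian matrices, with the image of each query and estimate lying in the span of these matrices and of the earlier gradients.

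Let $\w$ be the projection of $\vv$ onto the common kernel of the Gaussian matrices. By rotational invariance, $\w\ne0$ almost surely and $\mathbb E\norm{\w}^2\ge1-n_0(N+T)/s$. The map $\X\mapsto\X\w/\norm{\w}^2$ has norm $1/\norm{\w}$. It annihilates the Gaussian matrices, commutes with left multiplication by $\hat\A$, and sends $\ph_k\vv^\top$ to $\ph_k$.

By induction, this map sends the $t$-th query to some $\p_t\in\mathcal G_t$ and its gradient to $\g_t$, as in \eqref{eq:krylov}. Here we use that $\p_t$ has degree at most $t<N$, so that $\hat\A$ acts as multiplication by $\lambda$. It also sends the estimates into $\mathcal G_N$. Steps~2 and~3 of Appendix~\ref{app:key} use nothing else, and so they apply to every realization. By \eqref{eq:G}, \eqref{eq:base} and the concavity of $\tanh$,
$$
\sum_{k=0}^{T-1}\norm{\x_k-\x_k^*}^2\ge\norm{\w}^2\,d\,\big(1-\tanh(N\ell/d)\big).
$$
By \eqref{eq:spec}, the expectation of the left side is at most $\gamma^2d+K_T$. Letting $s\to\infty$ and then $T\to\infty$ yields
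$$
\gamma^2\ge1-\tanh\frac{q\ell}{|\Omega|}\ge\frac12\sech^2\frac{q\ell}{|\Omega|},
$$
as claimed.\hfill$\square$

\end{document}
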